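# On the Semi-Global Erasure Thresholds of Spatially Coupled LDPC Codes: A $k^2\ln k$ Law for Symmetric Sub-blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-global decoding of unit-memory binary-regular spatially coupled LDPC protographs of positive design rate over the binary erasure channel. For symmetric sub-blocks, Ram and Cassuto showed that the thresholds with one and with two terminated sides both equal a single-sub-block threshold, under two added conditions on density evolution. We replace the first condition by an exact formula, and determine asymptotically how much coupling the second one tolerates. With $k$ local checks and $t$ coupling checks, for fixed small $\eta>0$ and large $k$, the second condition holds for every symmetric sub-block with $t\le(1-\eta)k^2\ln k$. At $t=\lceil(1+\eta)k^2\ln k\rceil$, both the condition and the threshold identity fail for some symmetric sub-block. We also prove the condition for all sub-blocks with $t\le k-4$, for all symmetric sub-blocks with $t=1$ and $k\ge3$, and for symmetric cutting-vector sub-blocks with $k\ge3$ and any $t$, provided that $k$ or the step width is large. For $k=2$ we give counterexamples.

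## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1] can approach capacity under belief-propagation decoding [2], and are conveniently built from protographs [3]. Ram and Cassuto [4] designed such codes so that a small sub-block (SB) can be read without decoding the whole chain. Their *semi-global* (SG) decoder processes helper SBs one at a time, moving toward a target SB from both sides. Later work treats the finite-length design of these codes [5], and [6] is a recent survey.

The asymptotic performance of the SG decoder on the binary erasure channel (BEC) is described by thresholds $\epsilon_{SG}^{\tau_L,\tau_R}$, where $\tau=0$ marks a side that starts at a termination and $\tau=1$ a side that does not. The main threshold theorem of Ram and Cassuto [7, Theorem 1] concerns symmetric SBs. It states that $\epsilon_{SG}^{0,1}\ge\epsilon_3^*$, where $\epsilon_3^*$ is the threshold of one helper with perfect input. It further states that $\epsilon_{SG}^{0,0}=\epsilon_{SG}^{0,1}=\epsilon_3^*$ under two conditions:

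1. the threshold $\epsilon^*_{l,r}$ of the uncoupled ensemble is at most $\epsilon_3^*$;
2. for every erasure rate above $\epsilon_3^*$, terminated and unterminated helper chains have the same limiting output.

The second condition concerns the fixed points of a multi-dimensional recursion at a continuum of channel parameters. It is supported in [7] by numerical experience, and we know of no earlier proof of it for a family of codes.

In this paper we obtain the thresholds from assumptions on the protomatrix alone. A short argument shows that, for symmetric SBs, the second condition by itself gives

$$\epsilon_{SG}^{0,0}=\epsilon_{SG}^{0,1}=\max\{\epsilon_3^*,\epsilon_{SG}^{1,1}\},\qquad \epsilon_{SG}^{1,1}\le\epsilon^*_{l,r}. \tag{1}$$

The main work is to decide when that condition holds. For symmetric SBs with $k$ local checks, we show that the largest number of coupling checks up to which it always holds is $(1+o(1))k^2\ln k$ as $k\to\infty$. Just beyond this number, the conclusion of [7, Theorem 1] can fail although the first condition is met. We also prove the second condition in explicit ranges that start at $k=3$, and for the symmetric cutting-vector codes of [4] with $k\ge3$ and arbitrarily many coupling checks, when $k$ or the step width is large.

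Irregular ensembles can have several stable density-evolution fixed points [8], and a helper sees an irregular graph. To exclude this, we use the classical principle that concavity forces a monotone map to have a unique positive fixed point [9]. Density evolution is concave only in part of its domain. We show that the terminated limit lies in that part by using two of its properties: it is approached from below along the chain, and each helper reaches its own fixed point from above.

Section II sets up the model, and Section III analyzes the limiting helper. Section IV proves the threshold theorem. Section V gives the counterexamples and the resulting sharp law. Four elementary inequalities are proved in the Appendix.

## II. Background

### A. Notations

We write $[n]=\{1,\dots,n\}$. Inequalities between arrays, strict or not, hold in every entry. Iterating a continuous monotone map $H$ of a unit cube from the all-ones point gives its largest fixed point. This fixed point dominates every *subsolution*, that is, every $z$ with $z\le H(z)$.

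### B. SC-LDPC Codes with Sub-Block Locality

We use the model of [7]. Throughout, $r>l$, $t\ge1$ and $k=l-t\ge2$. An SB is a protomatrix $(B_{\rm left};B_{\rm loc};B_{\rm right})$ with $B_{\rm loc}=1^{k\times r}$ and $B_{\rm left}+B_{\rm right}=1^{t\times r}$. Every row of the binary matrix $B_{\rm left}$ contains both a zero and a one. Row $i$ of $B_{\rm right}$ in one SB and row $i$ of $B_{\rm left}$ in the next form one coupling check.

For $i\in[l]$, let $\mathcal L_i$ be the support of row $i$ of $(B_{\rm left};B_{\rm loc})$, and let $\mathcal R_i=[r]\setminus\mathcal L_i$. Rows $i>t$ are *local*. Let $d_j$ be the weight of column $j$ of $B_{\rm left}$.

An SB is *symmetric* if row and column permutations turn $B_{\rm left}$ into $B_{\rm right}$. It is *degree-symmetric* if the multisets $\{d_j\}$ and $\{t-d_j\}$ coincide, which is a weaker requirement. The *cutting-vector SB of width $w$* has $r=(t+1)w$ and $\mathcal L_i=[iw]$ for $i\le t$. It is symmetric, and $w\ge2$.

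### C. Semi-Global Decoding

Let the erasure rate be $\epsilon\in(0,1)$, and let $\underline\delta_L,\underline\delta_R\in[0,1]^t$ be the inputs from the neighboring SBs. Density evolution (DE) is given by

$$x_{ij}=\epsilon\prod_{i'\ne i}y_{i'j},\qquad y_{ij}=1-(1-\delta_{L,i})\prod_{j'\in\mathcal L_i\setminus\{j\}}(1-x_{ij'})\quad(j\in\mathcal L_i). \tag{2}$$

For $j\in\mathcal R_i$, the second rule uses $\delta_{R,i}$ and $\mathcal R_i$. For local rows $\delta_{L,i}=0$. The decoder reaches the largest fixed point, and the bit-erasure rates are $\sigma_j=\epsilon\prod_i y_{ij}$. It *succeeds* if this fixed point is $x=0$. Identical columns carry identical messages, and so do identical rows with equal inputs. We write $x_j,y_j$ for the messages on the local rows.

A left helper has $\underline\delta_R=\underline 1$. It passes the values $1-\prod_{j\in\mathcal R_i}(1-\sigma_j)$, $i\le t$, to the next SB as its left input. If the first input has all entries equal to $\tau\in\{0,1\}$, the successive inputs converge monotonically to a limit $\hat{\underline\delta}_L^{(\tau)}(\epsilon)$. Let $\epsilon^*_{3,L}$ be the supremum of the rates at which a left helper with zero input succeeds. Right helpers are defined in the same way, and for symmetric SBs we write $\epsilon_3^*=\epsilon^*_{3,L}=\epsilon^*_{3,R}$.

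Following [7, Section IV], $\epsilon_{SG}^{\tau_L,\tau_R}$ is the supremum of the rates at which the target succeeds with inputs $\hat{\underline\delta}_L^{(\tau_L)}$ and $\hat{\underline\delta}_R^{(\tau_R)}$. Finally, $\epsilon^*_{l,r}$ is the threshold of the recursion $\xi\mapsto\epsilon(1-(1-\xi)^{r-1})^{l-1}$.

**Definition 1.** An SB has *property U* if $\hat{\underline\delta}_L^{(0)}(\epsilon)=\hat{\underline\delta}_L^{(1)}(\epsilon)$ for all $\epsilon\in(\epsilon^*_{3,L},1)$, and likewise on the right.

This is the second condition of [7, Theorem 1].

## III. Single-Sub-Block Analysis

In this section we consider left helpers and fix $\epsilon\in(\epsilon^*_{3,L},1)$. Right helpers are covered by exchanging $B_{\rm left}$ and $B_{\rm right}$.

### A. The Limiting Helper

Call the edge $(i,j)$ *active* if $j\in\mathcal L_i$. On inactive edges a helper has $y_{ij}=1$ and $x_{ij}=\sigma_j$. The *loads* of an array $x$ are

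$$X_{ij}=-\sum_{j'\in[r]\setminus\{j\}}\ln(1-x_{ij'}),\qquad (i,j)\text{ active}.$$

Define a monotone map $G$ on loads as follows. Put $y_{ij}=1-e^{-X_{ij}}$ on active edges and $y_{ij}=1$ elsewhere, apply the first rule of (2), and return the loads of the result.

In the limit along the chain, the input of a helper equals its output. Hence the terminated and unterminated chains yield fixed points $X\le X'$ of $G$. To prove property U it suffices to show that $X=X'$.

From now on $x,y,\sigma$ refer to the terminated limit. Put

$$q_{ij}=1-y_{ij},\qquad a_{ij}=q_{ij}/y_{ij},\qquad o_{ij}=x_{ij}/(1-x_{ij}),$$

and write $q_j,a_j,o_j$ on local rows. The Jacobian $J$ of $G$ at $X$ acts by

$$(JD)_{ij}=\sum_{j'\ne j}o_{ij'}\sum_{i'\ne i}a_{i'j'}D_{i'j'}, \tag{3}$$

where inactive edges contribute zero to the inner sum.

**Lemma 1.** We have $x>0$, and $J$ is irreducible. For every nonzero $D\ge0$ there is an active edge with $D_{ij}>0$ and $(JD)_{ij}\le D_{ij}$.

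*Proof.* Let $\underline\delta_s$ and $x^{(s)}$ be the input and the fixed point of helper $s$ in the terminated chain, with $\underline\delta_0=\underline0$. Then $x\ge x^{(0)}\ne0$. A positive message out of a column requires a positive local message out of another column. Applying this twice gives two columns with positive local messages, and hence with $\sigma_j>0$. All loads are therefore positive, and $x>0$.

By (3), two active edges are joined in $J$ exactly when their rows and their columns both differ. Since $k\ge2$ and $r\ge3$, $J$ is irreducible.

Suppose $\underline\delta_s<\hat{\underline\delta}^{(0)}_L$, which is true for $s=0$. For $j\in\mathcal L_1$ we get $y^{(s)}_{1j}<y_{1j}$, so $x_j^{(s)}<x_j$. The local checks pass this strict inequality to all messages out of the other columns, and then back to column $j$. Thus $x^{(s)}<x$ and $\underline\delta_{s+1}<\hat{\underline\delta}^{(0)}_L$. By induction, the loads of $x^{(s)}$ satisfy $X^{(s)}<X$ for all $s$.

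Since $\underline\delta_{s+1}\ge\underline\delta_s$, we have $G(X^{(s)})\ge X^{(s)}$. Any limit point $E$ of $(X-X^{(s)})/\|X-X^{(s)}\|$ therefore satisfies $E\ge0$, $E\neq 0$ and $JE\le E$. Irreducibility gives $E>0$. Scale $D$ so that $D\le E$ with equality at some edge. At that edge $JD\le JE\le E=D$. ∎

**Lemma 2.** If

$$\Psi_{ij}:=x_{ij}+\sum_{i'\ne i}q_{i'j}\le1\qquad\text{for all }i\in[l],\ j\in[r], \tag{C}$$

then $X=X'$.

*Proof.* Suppose $D=X'-X\ne0$. Positivity of $D$ spreads along the edges of the graph of $J$, so $D>0$. Regard all messages as functions of the load $X+\theta D$, $0\le\theta\le1$. Since $\partial\Psi_{ij}/\partial y_{i'j}\le\epsilon-1<0$ for $i'\neq i$, we have $\Psi_{ij}<1$ for $\theta>0$.

With sums over the active edges $(i',j)$, $i'\ne i$,

$$\frac{d^2}{d\theta^2}\bigl[-\ln(1-x_{ij})\bigr]=\frac{o_{ij}}{1-x_{ij}}\Bigl[\Bigl(\sum aD\Bigr)^2-(1-x_{ij})\sum a(1+a)D^2\Bigr].$$

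Because $a/(1+a)=q$, Cauchy–Schwarz gives $(\sum aD)^2\le(\sum q)\sum a(1+a)D^2$. So the second derivative is negative for $\theta>0$, and each coordinate of $G$ is strictly concave on the segment. Then $D=G(X')-G(X)<JD$, contradicting Lemma 1. ∎

### B. Bounds on the Messages

Let $*$ be a column that minimizes $x_j$. Define

$$Q=\prod_j(1-x_j),\qquad P=\prod_j(1-\sigma_j),\qquad \Gamma=\Bigl(\frac{k}{k-1}\Bigr)^2,$$

$$R=q_*^{-(r-2)/(r-1)},\qquad A_r(R)=\frac1{r-1}\sum_{m=0}^{r-2}R^{m/(r-2)}.$$

We will use the identities

$$Q=(1-x_j)q_j,\qquad 1-\sigma_j=(1-x_j)(1+o_jq_j). \tag{4}$$

**Lemma 3.**

(a) On active edges, $Q\le q_j\le q_{ij}\le P/(1-\sigma_j)$.

(b) The numbers $b_j=(k-1)o_ja_j$ satisfy $\sum_j b_j/(1+b_j)\le1$. Also $Q\le P\le\Gamma Q$.

(c) $Q\sum_j\sigma_j(k-1+d_j)\le1+\epsilon$.

(d) For some active edge $(i,j)$, the mean $\mu=\sum_{j'\ne j}o_{ij'}d_{j'}\big/\sum_{j'\ne j}o_{ij'}$ satisfies

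$$k-1+\mu\le A_r(R)\le\frac{1-Q}{Q\ln(1/Q)}.$$

Moreover, $R\ge2k-3$ and $Q\le(1-x_*)^2/R$.

*Proof.* (a) The last inequality follows from $x_{ij'}\ge\sigma_{j'}$, and the first from (4). For the middle one, let $Q_i=\prod_j(1-x_{ij})$. The strictly concave function $\xi\mapsto(1-\xi)(1-\sigma_j/\xi)$ equals $Q$ at the two points $x_j<y_j$. If $(i,j)$ is active, it equals $Q_i$ at $x_{ij}$.

If $Q_i<Q$, some $j$ has $x_{ij}>x_j$. That edge is active and $x_{ij}\le y_j$, so concavity gives $Q_i\ge Q$, a contradiction. Hence $Q_i\ge Q$. This forces $x_{ij}\in[x_j,y_j]$ on every active edge, and so $y_{ij}=\sigma_j/x_{ij}\le y_j$.

(b) Apply Lemma 1 with $D_{ij}=1/(1+b_j)$ on local rows and zero elsewhere. This gives the first claim. From $1/x_j\ge(1+a_j)^{k-1}\ge1+(k-1)a_j$ we get $b_j\le1$. The function $\ln(1+b/(k-1))$ is convex in the variable $b/(1+b)$. So (4) and the chord bound on $0\le b\le1$ give

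$$0\le\ln\frac PQ\le\sum_j\ln\Bigl(1+\frac{b_j}{k-1}\Bigr)\le2\ln\frac k{k-1}\sum_j\frac{b_j}{1+b_j}\le\ln\Gamma.$$

(c) Apply Lemma 1 with $D\equiv1$, using $o_{ij}\ge\sigma_j$ and, on active edges, $a_{ij}\ge Q$. This bounds the sum by $1$ when one column $j$ is omitted. The omitted term is at most $\epsilon\,Q(k+d_j)e^{-Q(k+d_j)}\le\epsilon$.

(d) Lemma 1 with $D=1/a$ gives an edge with $(k-1+\mu)\sum_{j'\ne j}o_{ij'}\le e^{X_{ij}}-1$. By Jensen's inequality, $\sum_{j'\ne j}o_{ij'}\ge(r-1)(e^{X_{ij}/(r-1)}-1)$. Thus

$$k-1+\mu\le\frac1{r-1}\sum_{m=0}^{r-2}e^{mX_{ij}/(r-1)}\le A_r(R)\le\int_0^1Q^{-u}\,du,$$

because $e^{-X_{ij}}\ge q_*\ge Q$ by (a). Convexity gives $A_r(R)\le(1+R)/2$, so $R\ge2k-3$. Finally, $q_*\le(1-x_*)^{r-1}$ implies $Q/(1-x_*)^2=q_*/(1-x_*)\le1/R$. ∎

By the inequality of arithmetic and geometric means,

$$\Psi_{ij}\le\psi(x_{ij}),\qquad \psi(\xi)=\xi+(l-1)\bigl(1-(\xi/\epsilon)^{1/(l-1)}\bigr). \tag{5}$$

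The function $\psi$ decreases on $(0,\epsilon]$.

**Lemma 4.** If $(l-1)P\le(1-x_*)^2$, then (C) holds.

*Proof.* Let $x_{ij}$ be the smallest entry of $x$, so that $\sigma_j\le x_{ij}\le x_*$. By Lemma 3(a), every message into column $j$ is at least $1-P/(1-x_*)$. Hence $\psi(x_{ij})\le x_*+(l-1)P/(1-x_*)\le1$, and (5) covers all edges. ∎

### C. Columns That a Helper Cannot Decode

We now use the fact that each helper stops at its *largest* fixed point.

**Lemma 5.** Let $\mathcal W\subseteq[r]$ and $0<\xi<\epsilon$. Suppose that for every $j\in\mathcal W$,

$$\frac P{1-\sigma_j}\sum_{i:\,j\in\mathcal L_i}\ \prod_{j'\in(\mathcal L_i\cap\mathcal W)\setminus\{j\}}\frac{1-\xi}{1-\sigma_{j'}}<1-\frac\xi\epsilon. \tag{6}$$

Then $\sigma_j>\xi$ for all $j\in\mathcal W$.

*Proof.* Obtain $z$ from $x^{(s)}$ by replacing each entry in the columns of $\mathcal W$ by its maximum with $\xi$. Let $\tilde y$ be the check update of $z$ with input $\underline\delta_s$. For $j\in\mathcal W\cap\mathcal L_i$,

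$$1-\tilde y_{ij}\le(1-\delta_{s,i})(1-\xi)^{|\mathcal L_i\cap\mathcal W|-1}\prod_{j'\in\mathcal L_i\setminus\mathcal W}\bigl(1-\sigma^{(s)}_{j'}\bigr).$$

As $s\to\infty$, the right side tends to the $i$-th term on the left of (6). So for large $s$ we have $\epsilon\prod_i\tilde y_{ij}>\xi$ on $\mathcal W$. The update of $z$ also dominates $x^{(s)}$, so $z$ is a subsolution. Maximality gives $z=x^{(s)}$, and therefore $\sigma_j\ge\sigma_j^{(s)}>\xi$ on $\mathcal W$. ∎

For $k\ge3$, Lemma 3 gives

$$P\le\Gamma/R\le\frac9{4k}. \tag{7}$$

**Lemma 6.** If $k\ge3$ and (C) fails, then $\epsilon r\le\max\{48l/k,\ 4+8\ln(3l)\}$.

*Proof.* Let $\mathcal V=\{j:\sigma_j\le\epsilon/4\}$. For $\mathcal W\subseteq\mathcal V$ put

$$\Phi(\mathcal W)=\sum_{i=1}^l(1-\epsilon/4)^{|\mathcal L_i\cap\mathcal W|}\in[0,l].$$

Take $\xi=\epsilon/2$. Each factor of the product in (6) is at most $1-\epsilon/4$. By (7), the left side of (6) is at most

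$$\frac{12}{k\epsilon}\bigl[\Phi(\mathcal W\setminus\{j\})-\Phi(\mathcal W)\bigr].$$

By Lemma 5, every nonempty $\mathcal W\subseteq\mathcal V$ contains a column that violates (6). Removing it raises $\Phi$ by at least $k\epsilon/24$. Removing columns one at a time gives $|\mathcal V|\le24l/(k\epsilon)$.

If $\epsilon r>48l/k$, then more than $r/2$ columns have $x_j>\epsilon/4$, so $Q\le(1-x_*)^2e^{-\epsilon(r-4)/8}$. Since (C) fails, Lemmas 3(b) and 4 give $(l-1)\Gamma e^{-\epsilon(r-4)/8}>1$. Hence $\epsilon r\le4+8\ln(3l)$. ∎

## IV. Threshold Analysis

Each family below is closed, up to permutations, under exchanging left and right. By Lemma 2, it is enough to verify (C) for left helpers at every $\epsilon\in(\epsilon^*_{3,L},1)$.

### A. Few Coupling Checks

Bennett and Jameson [10] proved that $\frac1{n+1}\sum_{m=0}^nf(m/n)$ is non-increasing in $n$ for every convex $f$ on $[0,1]$. Hence $A_r\le A_6$ for $r\ge6$. Differentiation gives $1/5\le A_6'\le1/2$ on $[1,\infty)$.

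**Proposition 1.** Every SB with $t\le k-4$ has property U. So does every symmetric SB with $t=1$ and $k\ge3$.

*Proof.* Let $t\le k-4$. Then $k\ge5$ and $(l-1)\Gamma\le(2k-5)k^2/(k-1)^2\le2k-1$. Since $A_6(9)=(13+4\sqrt3)/5<4$, we have $A_r(2k-1)<k-1$. Lemma 3(d) gives $R\ge2k-1$. Thus $(l-1)P\le(l-1)\Gamma(1-x_*)^2/R\le(1-x_*)^2$, and Lemma 4 applies.

Now let the SB be symmetric with $t=1$ and $k\ge3$, so that $r=2n$ with $n\ge3$. Use the subscript I for the columns in $\mathcal L_1$ and II for the others. Let $v$ be the message from the coupling check to a column of type I. By Lemma 3(a), $v\le y_{\rm I}$. The array $x$ has four values:

$$x_{\rm I}=\epsilon y_{\rm I}^{k-1}v,\qquad \epsilon y_{\rm I}^k\ge x_{\rm I},\qquad x_{\rm II}=\epsilon y_{\rm II}^{k-1},\qquad \sigma_{\rm II}.$$

If $x_{\rm I}>x_{\rm II}$, then $y_{\rm I}<y_{\rm II}$ by (4), contradicting these formulas. So $x_*=x_{\rm I}$ and $y_{\rm II}\le y_{\rm I}$.

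Lemma 3(b) gives $b_{\rm II}\le1/(n-1)$, so $o_{\rm II}q_{\rm II}\le y_{\rm I}/((k-1)(n-1))\le1/k$. By (4),

$$1-v\le q_{\rm I}\Bigl(1+\frac{y_{\rm I}}{2(n-1)}\Bigr)^n\le q_{\rm I}(1+y_{\rm I}).$$

The last step uses convexity in $y_{\rm I}$ and $(1+\frac1{2(n-1)})^n\le2$ for $n\ge3$. Thus $v\ge y_{\rm I}^2$, and Bernoulli's inequality gives $\psi(x_{\rm I})\le x_{\rm I}+(k+1)q_{\rm I}$.

By (5), this bounds $\Psi$ on all edges, except on the inactive ones when $\sigma_{\rm II}<x_{\rm I}$. In that case (4) gives $q_{\rm II}\le(1+1/k)q_{\rm I}$, so $\Psi=\sigma_{\rm II}+kq_{\rm II}$ obeys the same bound. Since $q_{\rm I}\le(1-x_{\rm I})/R$, condition (C) holds once $R\ge k+1$. For $k\ge4$ this follows from $R\ge2k-3$.

For $k=3$, suppose $3\le R<4$. From $x_{\rm I}\ge x_{\rm II}y_{\rm I}^2$ we get

$$\frac{o_{\rm I}}{o_{\rm II}}=\frac{x_{\rm I}/x_{\rm II}-x_{\rm I}}{1-x_{\rm I}}\ge1-\frac{2q_{\rm I}}{1-x_{\rm I}}\ge1-\frac2R.$$

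The corresponding ratio in the coupling row is no smaller. Since $(n-1)/n\ge2/3$, Lemma 3(d) yields

$$A_6(R)\ge2+\mu\ge2+\frac{2(R-2)}{5R-4}.$$

On $[3,4]$ the right side has derivative at most $12/121<1/5$, so the inequality also holds at $R=4$. But $A_6(4)=(7+3\sqrt2)/5<9/4$, a contradiction. ∎

### B. Symmetric Sub-Blocks

If (C) fails for large $k$, the remaining erasures sit mostly on columns of low weight. Symmetry supplies equally many columns of high weight, which the helper must have decoded. The next proof shows that this requires about $k^2\ln k$ coupling checks.

**Proposition 2.** For every $\eta\in(0,1)$ there is $k_0(\eta)$ such that every degree-symmetric SB with $k\ge k_0(\eta)$ and $t\le(1-\eta)k^2\ln k$ has property U.

*Proof.* Suppose that (C) fails along a sequence of such SBs and erasure rates, with $k\to\infty$. Lemma 6 gives $\epsilon=O(\ln k/k)$, and Lemma 4 gives $lP\ge1-o(1)$. Put

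$$S=-\ln P,\qquad \kappa=kPS,\qquad h_j=d_jP,\qquad Z=tP.$$

Together with (7), we get $(1-o(1))\ln k\le S\le3\ln k$. Since $\epsilon S\to0$, we have $\sum_j\sigma_j=S-o(1)$. Lemma 3(b),(c) give $Q=(1-o(1))P$ and

$$\sum_j\sigma_jh_j\le1-\kappa+o(1). \tag{8}$$

In particular $kP=O(1/S)$, and so $Z\ge1-o(1)$. For large $k$, Lemma 3(a) gives

$$\epsilon e^{-2(kP+h_j)}\le\sigma_j\le\epsilon e^{-kQ}. \tag{9}$$

*Step 1: the heavy columns are almost decoded.* By degree symmetry the $h_j$ have mean $Z/2$. So (8) and (9) show that $\epsilon rZe^{-2Z}$ is bounded. Since $\epsilon r\ge\sum_j\sigma_j\to\infty$ and $Z\ge1-o(1)$, it follows that $Z\to\infty$. Let $\mathcal W=\{j:h_j\ge Z-1\}$. By (8),

$$\sum_{j\in\mathcal W}\sigma_j=o(1). \tag{10}$$

*Step 2: there are many light columns.* Let $\mathcal U=\{j:h_j\le1\}$. By (8) and (9),

$$\epsilon\sum_{j\in\mathcal U}(1-h_j)\ge(1+kQ)\sum_{j=1}^r\sigma_j(1-h_j)\ge S-1+2\kappa-o(1). \tag{11}$$

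Let $n=|\mathcal U|>0$ and $c=\epsilon n$, and let $\bar h$ be the mean of $h_j$ over $\mathcal U$. On $\mathcal U$ we have $\epsilon\le e^3\sigma_j$, so $c=O(S)$ and $c\bar h=O(1)$. Then (9) gives $c-\sum_{\mathcal U}\sigma_j\le2c(kP+\bar h)=O(1)$. With (11), this shows $c=S+O(1)$.

*Step 3: the heavy columns cannot be decoded.* Degree symmetry gives $|\mathcal W|=n$ and $P\sum_{j\in\mathcal W}(t-d_j)=n\bar h$. Take $\xi=\epsilon(1-\bar h-1/c)$. By (11),

$$n\xi\ge S-2+2\kappa-o(1).$$

For $0\le m\le n$, convexity gives $e^{-\xi m}\le e^{-\xi n}+(n-m)/n$. Using (10) and $\epsilon\to0$, the left side of (6) is therefore at most

$$(1+o(1))P\sum_{i=1}^le^{-\xi|\mathcal L_i\cap\mathcal W|}\le(1+o(1))\bigl(lPe^{-n\xi}+\bar h\bigr),$$

uniformly in $j\in\mathcal W$. Since $\kappa e^{1-\kappa}\le1$,

$$c\,lPe^{-n\xi}\le(1+o(1))\,SlP^2e^{2-2\kappa}=(1+o(1))\frac l{k^2S}\bigl(\kappa e^{1-\kappa}\bigr)^2\le1-\eta+o(1).$$

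Recall that $\bar h=O(1/c)$. The left side of (6) is thus at most $\bar h+(1-\eta+o(1))/c$, which is eventually less than $1-\xi/\epsilon$. Lemma 5 gives $\sum_{\mathcal W}\sigma_j>n\xi\to\infty$, contradicting (10). ∎

### C. Cutting-Vector Sub-Blocks

**Proposition 3.** There is an absolute constant $K$ such that every cutting-vector SB with $k\ge3$ and $\max\{k,w\}\ge K$ has property U, for every $t$.

*Proof.* Suppose that (C) fails along a sequence with $\max\{k,w\}\to\infty$. Then $r\to\infty$ and $l/(kr)\le\min\{1/k,1/w\}$, so $\epsilon\to0$ by Lemma 6.

Put $Y=-\ln Q$ and $z=(k-1)Q\ge2Q$. Lemma 3(d) gives $(e^Y-1)/Y\ge2$, so $Y>1.25$. Together with (A1) of the Appendix, it also gives

$$z+Q\mu\le\frac{1-Q}Y\le\frac14+\frac32Q\le\frac14+\frac34z.$$

Thus $z<0.8$ and

$$Q\mu\le(1-z)/4. \tag{12}$$

We derive a conflicting lower bound. Let

$$p=\frac Q{1-\epsilon}\exp\frac{QY}{(1-\epsilon)^2},\qquad \lambda=-\ln(1-p).$$

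By (4), $\ln(P/Q)\le\sum_jo_jq_j\le QY/(1-\epsilon)^2$. So Lemma 3(a) gives $q_{ij}\le p$ on all edges. Since $QY\le1.25e^{-1.25}<0.3582$, eventually

$$Q\ge0.698\,p,\qquad p\le0.411,\qquad \lambda/p\le1.29.$$

Every $\Psi_{ij}$ is at most $\epsilon+z/(1-\epsilon)+tp$. The failure of (C) therefore implies

$$t>t_0:=\frac1p\Bigl(1-\epsilon-\frac z{1-\epsilon}\Bigr)=\frac{1-z-o(1)}p.$$

Consider columns $j,j'$ with $d_{j'}=d_j+1$. Column $j'$ is active in the same rows as $j$, and in one more. Each column has an identical copy, so $x_{ij}\le y_{ij}$ on active edges. Within a row, $(1-x_{ij})(1-y_{ij})$ is constant over the active edges. On the branch $x\le y$ of this curve, the product $\sigma=xy$ strictly decreases with $y$.

If $\sigma_{j'}>\sigma_j$, it would follow that $y_{ij'}<y_{ij}$ in all common rows, and then $\sigma_{j'}<\sigma_j$. Hence $\sigma_{j'}\le\sigma_j$, and $y_{ij'}\ge y_{ij}$ in all common rows. Consequently $x_{ij'}\ge(1-p)x_{ij}$ in every row $i$.

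Each value $g\in\{0,\dots,t\}$ of $d_j$ occurs $w$ times. By the monotone likelihood ratio just obtained, the mean of $d_j$ under the weights $x_{ij}$ is at least the mean of $g$ under the weights $e^{-\lambda g}$. By (A2), that mean is at least

$$t_0\Bigl(\frac12-\frac{(t_0+2)\lambda}{12}\Bigr)\ge0.365\,t_0,$$

since $(t_0+2)\lambda\le(1-2Q+2p)\lambda/p\le1.25\cdot1.29<1.62$.

To pass to $\mu$, we replace $x_{ij}$ by $o_{ij}$ and omit one column. The replacement loses at most a factor $1-\epsilon$. The omission lowers $Q$ times the mean by at most $4\epsilon$, because $Qd_jx_{ij}\le\epsilon Qd_je^{-Qd_j}\le\epsilon$ and $\sum_jx_{ij}\ge1-P\ge1/4$. Therefore

$$Q\mu\ge0.365\cdot0.698\,(1-z)-o(1)\ge0.254(1-z)-o(1),$$

contradicting (12). ∎

### D. The Semi-Global Thresholds

**Theorem 1.** Every SB satisfies $\epsilon_{SG}^{1,1}\le\epsilon^*_{l,r}$. If it has property U, then

$$\epsilon_{SG}^{0,1}=\max\{\epsilon^*_{3,L},\epsilon_{SG}^{1,1}\},\quad \epsilon_{SG}^{1,0}=\max\{\epsilon^*_{3,R},\epsilon_{SG}^{1,1}\},\quad \epsilon_{SG}^{0,0}=\max\{\epsilon_{SG}^{0,1},\epsilon_{SG}^{1,0}\}. \tag{13}$$

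Property U, and hence (13), holds in each of the following cases:

1. $t\le k-4$, with arbitrary $B_{\rm left}$;
2. the SB is symmetric, $t=1$ and $k\ge3$;
3. the SB is degree-symmetric, $t\le(1-\eta)k^2\ln k$ and $k\ge k_0(\eta)$, for some $\eta\in(0,1)$;
4. the SB is a cutting-vector SB with $k\ge3$ and $\max\{k,w\}\ge K$.

**Remark 1.** For symmetric SBs, (13) becomes (1). If also $\epsilon^*_{l,r}\le\epsilon_3^*$, the maximum in (1) is $\epsilon_3^*$, which recovers the identity of [7, Theorem 1].

*Proof.* The first claim uses the argument of [7, Proposition 2]. For $\epsilon>\epsilon^*_{l,r}$, let $\xi>0$ be a fixed point of the uncoupled recursion. The constant array $\xi$ is a subsolution of (2) whenever $\delta_{L,i}\ge1-(1-\xi)^{|\mathcal R_i|}$ and $\delta_{R,i}\ge1-(1-\xi)^{|\mathcal L_i|}$ for all $i\le t$. These bounds persist along unterminated chains, so the target fails.

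Below $\epsilon^*_{3,L}$, a terminated left chain delivers zero input, and the target succeeds with any right input. Above $\epsilon^*_{3,L}$, property U says that this chain delivers the same input as an unterminated one. The same holds on the right, and termination never hurts. This proves (13). The four cases are Propositions 1–3. ∎

In all four cases, then, one termination on the better side gives the same threshold as two. No DE computation is needed to know this.

## V. Sharpness of the Conditions

### A. Many Coupling Checks

**Theorem 2.** Fix $0<\eta\le1/3$. Let $t=\lceil(1+\eta)k^2\ln k\rceil$, $n=k^3$, $r=2n$ and $B_{\rm left}=(1^{t\times n}\ \ 0^{t\times n})$. For all large $k$, this symmetric SB satisfies

$$\epsilon^*_{l,r}<\epsilon_3^*<\epsilon_{SG}^{0,0}.$$

In particular, both (1) and property U fail.

*Proof.* Let $\Lambda=\ln(k\ln k)$ and $u_1=\frac12\ln(1+\eta)$. Take $\epsilon=c/n$ with $c=\Lambda+1+\beta$, for a fixed $\beta<u_1$. Call an input *good* if its entries have a common value $\delta$ with $1-\delta\ge e^{-\Lambda-u_1}$. Call a half of the columns *cleared* if its local messages are at most $1/(kn)$. Note that $(1-Y/n)^n=(1+o(1))e^{-Y}$ uniformly for $Y=O(\ln k)$. We need three facts.

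(i) *A good input clears the half adjacent to it.* Let $Y/n$ be the message from that half to its coupling checks. For any fixed $\kappa<(1+\eta)e^{-u_1}=e^{u_1}$, both $Y$ and $n$ times the local message of that half are at most $c\exp(-\kappa ke^{-Y})$. Choose $\ln\kappa>\beta$. Since $u+\kappa e^{-u}\ge1+\ln\kappa$ for all $u$, (A3) gives $Y<1/k$. Then $c\exp(-\kappa ke^{-Y})\le1/k$.

(ii) In a helper with a good input, let $Y'/n$ be the local message of the other half. By (i), $Y'\le c\exp(-\kappa ke^{-Y'})$ for any fixed $\kappa\in(0,1)$. So by (A3), either $Y'<1/k$, or $u=Y'-\Lambda$ satisfies $u+\kappa e^{-u}\le1+\beta$.

(iii) *If both halves are cleared, decoding succeeds.* The largest local message $\xi$ satisfies $\xi\le\epsilon(r\xi)^{k-1}\le2c(2/k)^{k-2}\xi$, so $\xi=0$.

For $\beta<0$, choose $\ln\kappa>\beta$ in (ii). Then a helper with zero input succeeds. For $\beta>0$,

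$$c\bigl(1-(1-\Lambda/n)^{n-1}\bigr)^{k-1}\ge c\Bigl(1-\frac{1+o(1)}{\ln k}\Bigr)\ge\Lambda.$$

So the array equal to $\Lambda/n$ on the local edges of the zero columns, and to zero elsewhere, is a subsolution. Hence $n\epsilon_3^*=\Lambda+1+o(1)$.

The same subsolution calculation for the uncoupled ensemble, with message $\ln(l\ln l)/r$, gives

$$2n\epsilon^*_{l,r}\le\ln(l\ln l)+1+o(1)=2\Lambda+\ln(2+2\eta)+1+o(1).$$

Since $\ln(8/3)<1$, we get $\epsilon^*_{l,r}<\epsilon_3^*$.

Finally, fix $0<\beta<u_1+e^{-u_1}-1$. In (ii), choose $\kappa$ with $u_1+\kappa e^{-u_1}>1+\beta$. The function $u+\kappa e^{-u}$ increases for $u\ge0$, so $Y'\le\Lambda+u_2$ for a constant $u_2<u_1$. The output $\delta'$ of the helper then satisfies $1-\delta'\ge(1-Y'/n)^n\ge e^{-\Lambda-u_1}$.

Thus good inputs persist along both terminated chains, and their limits are good. By (i) and (iii) the target succeeds. So $n\epsilon_{SG}^{0,0}\ge\Lambda+1+\beta>n\epsilon_3^*$. ∎

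### B. Two Local Checks

When $k=2$, a zero column of $B_{\rm left}$ has degree two in a left helper. The helper threshold may then be set by the usual stability condition for degree-two nodes [8].

**Lemma 7.** Let $k=2$, and let $B_{\rm left}$ have exactly $n_0\ge3$ zero columns. Suppose a left helper with zero input succeeds at $\epsilon_0=1/(n_0-1)$. Then $\epsilon^*_{3,L}=\epsilon_0<\epsilon_{SG}^{0,1}$, and $\hat{\underline\delta}^{(0)}_L(\epsilon)\to\underline0$ as $\epsilon\downarrow\epsilon_0$.

*Proof.* For $\epsilon>\epsilon_0$, a small constant on the local edges of the zero columns is a subsolution. So $\epsilon^*_{3,L}=\epsilon_0$.

Let $\epsilon=\epsilon_0+h$, let the entries of the left input be at most $h$, and let the right input be arbitrary. By compactness and monotonicity, the largest fixed point tends to zero uniformly as $h\downarrow0$. Let $\xi$ be the local message of the zero columns, $\omega$ the largest local message of the other columns, and $\nu$ the largest message into a coupling row. Then

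$$\nu\le r^2(\xi+\omega)^2,\qquad \omega\le r(\xi+\omega)(h+r\nu),\qquad \xi\le\epsilon\bigl((n_0-1)\xi-\xi^2+r\omega\bigr).$$

The first two bounds give $\nu=O(\xi^2)$ and $\omega=O(h\xi+\xi^3)$. The third then gives $\xi=O(h)$. The output of a helper is therefore $O(h^2)$, which is at most $h$ for small $h$. By induction, every entry of $\hat{\underline\delta}^{(0)}_L(\epsilon_0+h)$ is at most $h$.

In the target, the right input is an output of helpers, so every message from a right check is at most $\theta=1-(1-\epsilon)^{r-1}$. Thus $\xi\le\theta\epsilon(n_0-1+o(1))\xi$. As $\theta$ stays bounded away from $1$, this forces $\xi=\omega=0$ for small $h$. ∎

**Proposition 4.**

(a) For all large even $r$, the cutting-vector SB with $l=3$ and $t=1$ does not have property U.

(b) Let $(l,r,t)=(8,14,6)$, and let $B_{\rm left}$ consist of three copies of each of the rows

$$1111\;111\;000\;0000,\qquad 1111\;000\;111\;0000.$$

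This SB is symmetric, and $\epsilon^*_{8,14}<\epsilon_3^*=1/3<\epsilon_{SG}^{0,1}$.

*Proof.* (a) Write $r=2n$ and $\epsilon_0=1/(n-1)$, and use the subscripts I and II as in Proposition 1. Suppose the helper with zero input fails at $\epsilon_0$, and let $y=y_{\rm II}>0$ at its fixed point. The local load of type I is at most $n/(n-1)$ times that of type II, so $y_{\rm I}\le ny/(n-1)$. Substituting $x_{\rm II}=\epsilon_0y$ and $x_{\rm I}=\epsilon_0y_{\rm I}\bigl(1-(1-\epsilon_0y_{\rm I}^2)^{n-1}\bigr)$ in the local check rule gives

$$-\ln(1-y)\le y+y(1-e^{-y^2})+O(y^2/n).$$

We have $1-e^{-y^2}\le2y^2/(2+y^2)\le y\min\{y,2/3\}$. It follows that $\frac12+\frac y3-\min\{y,\frac23\}\le O(1/n)$. The left side is at least $1/18$, so for large $n$ the helper succeeds and Lemma 7 applies.

Now compute an array $z$ by the first rule of (2) at $\epsilon_0$. Use incoming values $1/2$ on local edges, $0.39$ on active coupling edges and $1$ on inactive edges. As $n\to\infty$, the local loads of $z$ tend to $0.695>\ln2$, and its coupling loads tend to $0.5>-\ln0.61$. So for large $n$ and all $\epsilon\ge\epsilon_0$, $z$ is a subsolution for any helper whose input is at least the output of $z$. By induction, $\hat\delta^{(1)}_L(\epsilon)\ge1-(1-\epsilon_0/4)^n$. The two limits therefore differ just above $\epsilon_0$.

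(b) Reversing the columns turns $B_{\rm left}$ into $B_{\rm right}$. Consider the helper with zero input at $\epsilon=1/3$. Each triple of equal rows forms a $3\times7$ all-ones block. The largest message $\xi$ into its checks satisfies $\xi\le y^2/3$, where $y=1-(1-\xi)^6$. By (A4), $\xi=0$. So all messages out of the first ten columns vanish.

The local message of the last four columns then satisfies $\xi\le(1-(1-\xi)^3)/3$, and also vanishes. Lemma 7 applies with $n_0=4$. Finally, $\frac13(1-(3/4)^{13})^7>\frac14$, so $\epsilon^*_{8,14}<1/3$. ∎

**Corollary 1.** Let $T(k)$ be the supremum of the integers $T\ge0$ such that every symmetric SB with $k$ local checks and $1\le t\le T$ coupling checks has property U. Then $T(2)=0$, $T(k)\ge\max\{1,k-4\}$ for $k\ge3$, and

$$T(k)=(1+o(1))\,k^2\ln k\qquad(k\to\infty).$$

The same asymptotic law holds if property U is replaced by formula (1).

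*Proof.* Combine Theorems 1 and 2 with Proposition 4(a). ∎

## VI. Summary

For four structural families of unit-memory binary-regular protographs, we proved the SG threshold formula (13) on the BEC without either of the added conditions of [7]. For symmetric SBs, the range of coupling in which the formula always holds ends at $(1+o(1))k^2\ln k$ checks.

The constants $k_0(\eta)$ and $K$ were not computed. We have not decided whether every cutting-vector SB with $k\ge3$ has property U. For $k=2$ the property can fail, and we have not classified the SBs that have it. In particular, the $(3,6,1)$ example of [7] is not settled here.

## Appendix: Elementary Inequalities

**(A1)** *For $Y>0$, $(1-e^{-Y})/Y\le\frac14+\frac32e^{-Y}$.*

We need $\phi(Y)=(Y-4)e^Y+6Y+4\ge0$, which is clear for $Y\ge4$. On $[0,2]$, $\phi$ is concave, with $\phi(0)=0$ and $\phi(2)>0$. On $[2,4]$ it is convex. Its tangent at $2.5$ is positive on that interval, since $\phi(2.5)>0.72$ and $|\phi'(2.5)|<0.1$.

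**(A2)** *Let $\lambda>0$ and $0\le u\le t$. The mean of $g\in\{0,\dots,t\}$ under the weights $e^{-\lambda g}$ is at least $u/2-\lambda u(u+2)/12$.*

Let $f(s)=s/(e^s-1)$, which is decreasing. The mean equals $[f(\lambda)-f((t+1)\lambda)]/\lambda$, so it is at least $[f(\lambda)-f((u+1)\lambda)]/\lambda$. The expansion

$$f(s)=1-\frac s2+\sum_{m\ge1}\frac{2s^2}{s^2+4\pi^2m^2}$$

gives $-f'(s)\ge\frac12-\frac s6$. Integrating over $[\lambda,(u+1)\lambda]$ proves the claim.

**(A3)** *Fix $\kappa>0$ and a real $\beta$. Let $\Lambda=\ln(k\ln k)$ and $c=\Lambda+1+\beta$. For large $k$, if $1/k\le Y\le c\exp(-\kappa ke^{-Y})$, then $u=Y-\Lambda$ satisfies $u+\kappa e^{-u}\le1+\beta$.*

On the intervals $[1/k,1]$, $[1,\ln k-\ln\ln k]$ and $[\ln k-\ln\ln k,\ln k]$, the function $Y\exp(\kappa ke^{-Y})$ is at least $e^{\kappa k/e}/k$, $k^\kappa$ and $e^\kappa(\ln k-\ln\ln k)$, respectively. Each of these exceeds $c$ for large $k$. Hence $Y\ge\ln k$, and $c\ge Y(1+\kappa ke^{-Y})\ge Y+\kappa e^{-u}$.

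**(A4)** *For $0<y\le1$, $(1-y^2/3)^6>1-y$.*

For $y\le0.6$, the left side is at least $(1-y^2)^2=(1-y)(1+y-y^2-y^3)>1-y$. On $[0.6,1]$ the left side is convex. Its tangent at $3/4$ exceeds $0.44$ at $y=0.6$ and $0.02$ at $y=1$, so the tangent lies above $1-y$ on this interval.

## References

[1] A. Jiménez Felström and K. Sh. Zigangirov, "Time-varying periodic convolutional codes with low-density parity-check matrix," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[2] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] D. G. M. Mitchell, M. Lentmaier, and D. J. Costello, Jr., "Spatially coupled LDPC codes constructed from protographs," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] E. Ram and Y. Cassuto, "Spatially coupled LDPC codes with sub-block locality," arXiv:1910.12217.

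[5] H. Esfahanizadeh, E. Ram, Y. Cassuto, and L. Dolecek, "A unified spatially coupled code design: Threshold, cycles, and locality," arXiv:2203.02052.

[6] M. Qiu, X. Wu, P. Kang, L. Yang, and J. Yuan, "Recent advances in spatially coupled codes: Overview and outlook," arXiv:2605.11542.

[7] E. Ram and Y. Cassuto, "On the decoding performance of spatially coupled LDPC codes with sub-block access," arXiv:2010.10616. Statement numbers refer to the arXiv version.

[8] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[9] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*. Noordhoff, 1964.

[10] G. Bennett and G. Jameson, "Monotonic averages of convex functions," *J. Math. Anal. Appl.*, vol. 252, 2000.
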